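# A Sharp Sampling Threshold for Randomized Trigonometric Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** For real matrices with $n$ linearly independent columns, we determine how many rows a subsampled randomized Fourier, Hadamard, cosine or Hartley transform must sample to deliver an effective preconditioner. Practice uses about $3n$ rows, while existing bounds require a multiple of $n\ln n$. We show that the sampling amount only has to exceed $\sum_j\ln\frac1{1-\ell_j}$, where $\ell_j$ are the leverage scores of the matrix, and that this threshold is sharp in the worst case. Beyond the threshold we bound the norm of the preconditioned matrix by an explicit constant, which tends to that of a Gaussian sketch as the coherence tends to zero. In particular, for large $n$, sampling $3n$ rows succeeds for all matrices with coherence at most $0.940$, and can produce a singular preconditioner at coherence $0.941$. A single transform of twice the length makes $3n$ rows sufficient for every matrix, also in mixed precision.

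**MSC codes.** 65F08, 65F20, 60B20, 68W20

## 1. Introduction

Given $A\in\mathbb R^{m\times n}$ with $\operatorname{rank}(A)=n$, we consider the preconditioned matrix $A_p\equiv AR_s^{-1}$, where $\Omega A=Q_sR_s$ is a thin QR factorization and

$$\Omega\equiv\sqrt{m/d}\;SFD. \tag{1.1}$$

Here $D$ is a diagonal matrix of independent random signs, $F$ is a fast unitary transform, and $S$ samples $d$ rows uniformly, independently and with replacement.

Garrison and Ipsen [10] show that the preconditioned and half-preconditioned normal equations are about as well conditioned as the least squares problem, provided that $A_p$ is well conditioned. Their experiments achieve this with $d=3n$, as do those in [14]. However, the probabilistic bound they rely on requires $d$ to be a multiple of $n\ln n$.

The logarithm cannot be removed for all matrices, because of a coupon collector example in which $A$ consists of columns of the identity [13, 22]. This leaves open for which matrices $3n$ rows suffice. We answer the question in terms of the leverage scores.

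**The sampling threshold.** Let $A=QR$ be a thin QR factorization. The leverage scores of $A$ are $\ell_j\equiv\|e_j^TQ\|^2$, and its coherence is $\mu\equiv\max_j\ell_j$. Both refer to $A$ itself, before any transform. For $\mu<1$ and $d\ge d_*$, define

$$d_*\equiv\sum_{j=1}^m\ln\frac1{1-\ell_j},\qquad
\sigma_*\equiv\sqrt{1-\mu}\;\frac{\sqrt{d-d_*+n}-\sqrt n}{\sqrt d}. \tag{1.2}$$

Since the leverage scores sum to $n$, we have $d_*\ge n$. Our main result is that, with high probability, $1/\|A_p\|$ is at least $\sigma_*$ minus a term that vanishes as $n$ grows.

### 1.1. Contributions and Overview

1. We bound $\|A_p\|$ for the unmodified sketch (1.1), with no assumption on $A$ beyond its leverage scores (Theorem 3.1). There is no second round of mixing and no random permutation, and $m$ can be as large as $\exp(n^a)$ for a constant $a>0$.
2. For matrices of coherence at most $\mu$, the critical ratio $d/n$ for the Fourier and Hadamard transforms is exactly $\frac1\mu\ln\frac1{1-\mu}$. Above this ratio $\|A_p\|$ is bounded, and below it $R_s$ can be singular (Corollary 3.2 and Theorem 3.3).
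3. Above the critical ratio, the worst-case order of $\kappa(A_p)$ is $\sqrt{\ln n/\ln\ln n}$ (Corollary 3.2 and Theorem 3.3).
4. Sketching two stacked copies of $A$ with $3n$ rows gives $\|A_p\|\le4$ for every $A$. The bound degrades only slightly if the preconditioner is computed in lower precision (Corollary 7.1).

The results concern large $n$. The proofs do not give a practical estimate of how large $n$ must be.

**Overview.** After setting notation (Section 1.2) and reviewing existing work (Section 2), we state the bound and prove its sharpness (Section 3). We analyze the sampling (Section 4) and the signs (Section 5), combine the two (Section 6), and end with preconditioners in mixed precision (Section 7).

### 1.2. Notation

The two-norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_{\max}$ is the largest modulus of an entry. The condition number is $\kappa(A)\equiv\|A\|\|A^\dagger\|$.

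Let $f^*$ be a uniformly random row of $\sqrt m\,F$, so that $\mathbb E[ff^*]=I$. We call the unitary matrix $F$ *admissible* if

$$|f(j)|^2\le2\ \text{ for all } j,\qquad
\mathbb E\,|f^*\Gamma f-\operatorname{tr}\Gamma|^2\le2\|\Gamma\|_F^2\ \text{ for all real diagonal }\Gamma. \tag{1.3}$$

The Fourier and Walsh–Hadamard transforms are admissible because $|f(j)|=1$. For the other two transforms, index rows and columns from zero. In row $k$ of the Hartley transform, $|f(j)|^2-1=\sin(4\pi kj/m)$. In the cosine transform (DCT-2) this difference is $\cos(\pi k(2j+1)/m)$ for $k\ge1$, and zero for $k=0$. In both cases (1.3) follows from Parseval's identity.

We write $\Omega=\Phi D$, where $\Phi$ has rows $f_i^*/\sqrt d$ and $f_1,\dots,f_d$ are independent copies of $f$. From $\Omega Q=Q_s(R_sR^{-1})$ and $A_p=Q(R_sR^{-1})^{-1}$ follow the well-known identities

$$\|A_p\|=1/\sigma_{\min}(\Omega Q),\qquad\kappa(A_p)=\kappa(\Omega Q). \tag{1.4}$$

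We use three standard inequalities.

**Lemma 1.1** (Freedman [9]). *Consider complex martingale differences of modulus at most $b$, whose conditional variances sum to at most $v$. For $t\ge2$, the modulus of their sum exceeds $t^2(\sqrt v+b)$ with probability at most $4e^{-t^2/4}$.*

**Lemma 1.2** (Talagrand [21]). *Let $\varepsilon$ be uniform on $\{\pm1\}^m$, and let $\mathcal A\subset\{\pm1\}^m$ have probability at least $1/2$. The Euclidean distance from $\varepsilon$ to the convex hull of $\mathcal A$ exceeds $z$ with probability at most $2e^{-z^2/16}$.*

**Lemma 1.3** (Matrix Chernoff [23]). *Let $G$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $b$, with $\mathbb E\,G=I$. For $z\ge e$ and $0<\delta<1$,*

$$\mathbb P[\|G\|\ge z]\le n(e/z)^{z/b},\qquad\mathbb P[\lambda_{\min}(G)\le1-\delta]\le ne^{-\delta^2/(2b)}.$$

## 2. Existing Work

Preconditioners from randomized trigonometric transforms go back to Rokhlin and Tygert [19] and to Blendenpik [2]. They are used with $3n$ rows for normal equations in [10, 14] and for Cholesky-QR in [11]. The standard analysis [14, 22] uses the signs only to equalize the row norms of $FDQ$, and then applies a matrix concentration inequality. It requires $d\gtrsim n\ln n$, whatever the leverage scores of $A$ are.

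Sketches with $O(n)$ rows are known if (1.1) is changed. Chenakkod, Dereziński, Dong and Rudelson [7] follow the Hadamard transform with a sparse random matrix. Yang [24] proves that two rounds of signs and Walsh transforms give a subspace embedding with $O(n)$ rows. Both results are two-sided and hold for all matrices. Camaño, Epperly, Meyer and Tropp [6] show that a lower bound on $\sigma_{\min}(\Omega Q)$, together with isotropy, suffices for many algorithms. Current bounds for sparse sketches are compared in [4].

With an additional random permutation, the limiting spectral distribution of the Hadamard sketch is known [1, 16]. A limiting distribution does not exclude outlying singular values. The universality bounds in [5] do control outliers, but require summands that are smaller than an inverse power of $\ln n$, whereas the summands associated with the signs have norm up to $\sqrt\mu$. We know of no earlier result that guarantees even full rank for (1.1) with $O(n)$ rows under a constant bound on the coherence.

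Our proof adapts several known ideas:

- Linear estimators with zero diagonal are the basis of orthogonal approximate message passing [17]. Their behavior under random signs is studied, for a fixed number of iterations, in [8].
- Entrywise approximate inverses of small variance appear in the debiased Lasso [15]. We construct ours with a weighted randomized Kaczmarz iteration [20].
- Splitting an operator into parts that raise and lower a degree goes back to Haagerup [12]. To our knowledge, this device also underlies Heidary's recent bound for sparse sketches, which is quoted in [4].

## 3. The Sampling Threshold

We present the bound (Section 3.1) and show that its threshold is sharp (Section 3.2).

### 3.1. Bound for the preconditioned matrix

**Theorem 3.1.** *There are absolute constants $a>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $m\le\exp(n^a)$; let $F$ be admissible; let $A\in\mathbb R^{m\times n}$ have rank $n$ and coherence $\mu<1$; and let $d\ge d_*$. Then, with probability at least $1-\exp(-n^a)$,*

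$$\sigma_{\min}(\Omega Q)\ \ge\ \sqrt{1-\mu}\;\frac{\sqrt{d-d_*+n}-\sqrt n}{\sqrt d}\;-\;n^{-a}. \tag{3.1}$$

*Moreover, with probability at least $1-1/n$,*

$$\|\Omega Q\|^2\le20\,\frac{\ln n}{\ln\ln n}. \tag{3.2}$$

*Proof.* See Section 6. ∎

The new statement is (3.1), while (3.2) follows from the standard analysis. For a Gaussian sketch, the smallest singular value is asymptotically $1-\sqrt{n/d}$ [3]. The bound (3.1) has the same form, except that $d_*-n$ of the rows are lost and a factor $\sqrt{1-\mu}$ appears. Both effects vanish as $\mu\to0$.

For a bound in terms of the coherence alone, define

$$c_*(\mu)\equiv\frac1\mu\ln\frac1{1-\mu}.$$

**Corollary 3.2.** *Fix $0<\mu_0<1$ and $c>c_*(\mu_0)$. Let $F$ be admissible, $d=\lceil cn\rceil$ and $m\le\exp(n^a)$. Uniformly over matrices of coherence at most $\mu_0$, with probability tending to one as $n\to\infty$, the preconditioner $R_s$ is nonsingular and*

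$$\|A_p\|\le\frac{\sqrt c}{\sqrt{1-\mu_0}\,\big(\sqrt{c-c_*(\mu_0)+1}-1\big)}+o(1),\qquad
\kappa(A_p)=O\Big(\sqrt{\ln n/\ln\ln n}\Big).$$

*Proof.* Convexity gives $-\ln(1-\ell_j)\le c_*(\mu_0)\ell_j$, hence $d_*\le c_*(\mu_0)n$. Now apply Theorem 3.1 and (1.4). ∎

For $d=3n$ the values are as follows.

| Coherence $\mu_0$ | $\to0$ | $0.1$ | $0.5$ | $0.8$ | $0.9$ |
|---|---|---|---|---|---|
| Critical ratio $c_*(\mu_0)$ | $1$ | $1.05$ | $1.39$ | $2.01$ | $2.56$ |
| Bound on $\Vert A_p\Vert$ | $2.37$ | $2.55$ | $3.98$ | $9.45$ | $27.3$ |

The equation $c_*(\mu)=3$ has the solution $\mu\approx0.9405$.

### 3.2. Sharpness

The next theorem extends the coupon collector example to any coherence.

**Theorem 3.3.** *Fix $0<\mu_0<1$ and $c>1$. Let $F$ be the Fourier or Walsh–Hadamard transform; let $M\le m$ be powers of two; and let $n=\lfloor\mu_0M\rfloor$ and $d=\lceil cn\rceil$. There is a matrix $A\in\mathbb R^{m\times n}$ with orthonormal columns and coherence at most $\mu_0$ such that, with probability tending to one as $M\to\infty$:*

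1. *If $c<c_*(\mu_0)$, then $R_s$ is singular.*
2. *If $R_s$ is nonsingular, then $\kappa(A_p)^2\ge\dfrac1{10c}\,\dfrac{\ln n}{\ln\ln n}$.*

*Proof.* Select $M$ columns of $F$: those whose index is a multiple of $m/M$ for the Fourier transform, and the first $M$ for the Walsh–Hadamard transform. Restricted to these columns, the rows of $F$ take $M$ values, each equally often.

By the Schur–Horn theorem there is a real $M\times n$ matrix with orthonormal columns and equal row norms. Place its rows in the selected positions, and let all other rows of $A=Q$ be zero. The nonzero leverage scores equal $n/M$, so $d_*/n\to c_*(\mu_0)$.

The rank of $\Omega A$ is at most the number of distinct values sampled. This number has mean $M(1-(1-1/M)^d)$ and variance at most $M$. Its ratio to $M$ therefore tends to $1-e^{-c\mu_0}$ in probability. The limit is less than $\mu_0$ exactly when $c<c_*(\mu_0)$, which proves the first claim.

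With probability tending to one, some value is sampled at least $\frac12\ln n/\ln\ln n$ times [18]. For each fixed row $f^*$, the variable $\|f^*DQ\|^2$ has mean $n$ and variance at most $2n$. Since $D$ and $S$ are independent, with probability tending to one,

$$\|\Omega Q\|^2\ge\frac1{5c}\frac{\ln n}{\ln\ln n},\qquad\sigma_{\min}(\Omega Q)^2\le\frac{\|\Omega Q\|_F^2}n\le2.$$

The second claim follows from (1.4). ∎

Thus $d_*$ cannot be replaced by $(1-\delta)d_*$ for any fixed $\delta>0$. This is a worst-case statement, and individual matrices can need fewer rows.

## 4. An Approximate Inverse from the Sampled Rows

We fix the parameters (Section 4.1) and then approximate every column of the identity by a combination of the sampled rows (Section 4.2). The signs play no role in this section.

### 4.1. Parameters

In Sections 4–6 we set $t\equiv n^a$, so that $m\le e^t$. The symbol $\tilde O(z)$ denotes a quantity of modulus at most $t^Cz$, where $C$ is an absolute constant that does not depend on $a$. All statements hold if first $a$ is chosen sufficiently small, and then $n$ sufficiently large.

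Section 6.2 reduces Theorem 3.1 to the case

$$\sigma_*>1/t,\qquad d_*\le d\le t^4n. \tag{4.1}$$

Define

$$w_j\equiv\frac{\ell_j}{1-\ell_j},\quad W\equiv\operatorname{diag}(w_j),\quad
\beta_*\equiv\sqrt{\frac{d-d_*+n}{n}},\quad\nu\equiv(\beta_*-1)n,\quad\theta\equiv\frac\nu d.$$

Then $\sigma_*^2=(1-\mu)\,\theta\,(\beta_*-1)$, and (4.1) implies

$$1-\mu\ge t^{-2},\qquad\|W\|\le t^2,\qquad\operatorname{tr}W\le t^2n,\qquad n/t\le\nu\le d. \tag{4.2}$$

### 4.2. Construction

**Lemma 4.1.** *Assume (4.1). There is a deterministic $\beta>1$ with $\beta_*-t^3/n\le\beta\le t^5$ for which the following holds. With probability at least $1-e^{-2t}$ over $\Phi$, there is a matrix $Z\in\mathbb C^{d\times m}$ such that $Y\equiv\Phi^*Z-I$ satisfies*

$$\|Y\|_{\max}=\tilde O(n^{-1/2}),\qquad
\big\|Y^*WY+\theta Z^*Z-\beta^{-1}I\big\|_{\max}=\tilde O(n^{-1/2}). \tag{4.3}$$

*Proof.* The proof has five steps.

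*1. Deterministic weights.* Starting from $\Gamma_d\equiv W$, define for $i=d,\dots,1$

$$\tau_i\equiv\operatorname{tr}\Gamma_i+\nu,\qquad\Gamma_{i-1}\equiv\Gamma_i-\Gamma_i^2/\tau_i.$$

These matrices are diagonal with $0\preceq\Gamma_i\preceq W$, and $n/t\le\tau_i=\tilde O(n)$. Set

$$\beta_i\equiv\sum_{h>i}\frac1{\tau_h},\qquad\beta\equiv\beta_0,\qquad\alpha_i\equiv\frac1{\beta\tau_i}.$$

Then $\sum_i\alpha_i=1$, $\sum_i\tau_i\alpha_i^2=1/\beta$, and $\beta\le d/\nu\le t^5$.

Since $\gamma-\gamma^2/\tau\le\gamma/(1+\gamma/\tau)$, induction gives $(\Gamma_i)_{jj}\le w_j/(1+\beta_iw_j)$. For $w\ge0$, the sum below is a left Riemann sum of a decreasing function, with mesh at most $1/\nu$. Hence

$$\sum_{i=1}^d\frac1{\tau_i}\,\frac{w}{1+\beta_iw}\le\ln(1+\beta w)+\frac w\nu. \tag{4.4}$$

Moreover,

$$\ln(1+\beta w_j)=\ln\frac{1+(\beta-1)\ell_j}{1-\ell_j}\le\ln\frac1{1-\ell_j}+(\beta-1)\ell_j.$$

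Sum (4.4) over $w=w_1,\dots,w_m$ to obtain

$$d=\sum_{i=1}^d\frac{\operatorname{tr}\Gamma_i+\nu}{\tau_i}\le d_*+(\beta-1)n+t^3+\nu\beta.$$

This says $n\beta_*^2\le n\beta\beta_*+t^3$. Therefore $\beta\ge\beta_*-t^3/n>1$, and $\alpha_i\le t/n$.

*2. The iteration.* Fix a column index $k$. Starting from $y_0\equiv0$, define for $i=1,\dots,d$

$$p_i\equiv\alpha_ie_k-\Gamma_iy_{i-1}/\tau_i,\qquad z_i\equiv f_i^*p_i,\qquad y_i\equiv y_{i-1}+z_if_i-\alpha_ie_k.$$

Let column $k$ of $Z$ be $\sqrt d\,(z_1,\dots,z_d)^T$. Then column $k$ of $Y$ is $\sum_iz_if_i-e_k=y_d$.

With $T_i\equiv I-f_if_i^*\Gamma_i/\tau_i$, the iteration has two equivalent forms,

$$y_i=T_iy_{i-1}+\alpha_i(f_if_i^*-I)e_k, \tag{4.5}$$

$$y_i=(I-\Gamma_i/\tau_i)y_{i-1}+(f_if_i^*-I)p_i. \tag{4.6}$$

*3. The coefficients are small.* Write $\|x\|_i^2\equiv x^*\Gamma_ix$. From (1.3) follows $f_i^*\Gamma_if_i\le2\tau_i$, so

$$\|T_ix\|_i^2=\|x\|_i^2-\Big(2-\frac{f_i^*\Gamma_if_i}{\tau_i}\Big)\frac{|f_i^*\Gamma_ix|^2}{\tau_i}\le\|x\|_i^2.$$

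Since $\|\Gamma_i\|/\tau_i\le1/2$, we also have $\|x\|_i\le\exp(\|\Gamma_i\|/\tau_i)\|x\|_{i-1}$. Combining these two inequalities with (4.4) for $w=\|W\|$ gives, for $h<i$,

$$\|T_{i-1}\cdots T_{h+1}x\|_i\le e\,(1+\beta\|W\|)\,\|W^{1/2}x\|=\tilde O(\|W^{1/2}x\|). \tag{4.7}$$

Fix $i$ and a row $f^*$ of $\sqrt m\,F$. By (4.5),

$$f^*\Gamma_iy_{i-1}=\sum_{h<i}\alpha_h\,\omega_h^*(f_hf_h^*-I)e_k,\qquad\omega_h^*\equiv f^*\Gamma_iT_{i-1}\cdots T_{h+1}.$$

The vector $\omega_h$ depends only on $f_{h+1},\dots,f_{i-1}$. Thus the summands are martingale differences in the order $h=i-1,\dots,1$.

From (4.7) and $\|f\|_i=\tilde O(\sqrt n)$ follows $|\omega_h^*x|=\tilde O(\sqrt n\,\|W^{1/2}x\|)$ for all $x$. In particular, $|\omega_h^*f_h|=\tilde O(n)$ and $\|\omega_h\|=\tilde O(\sqrt n)$. Each summand is therefore $\tilde O(1)$, and its conditional variance is at most $2\alpha_h^2\|\omega_h\|^2=\tilde O(1/n)$.

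Let $\mathcal E_i$ be the event that $|f^*\Gamma_iy_{i-1}|\le t^C$ for all $m$ rows $f^*$ and all $k$. For a suitable absolute $C$, Lemma 1.1 shows that all $\mathcal E_i$ hold, except with probability $4m^2d\,e^{-t^2/4}$. The event $\mathcal E_i$ depends only on $f_1,\dots,f_{i-1}$, and it implies

$$|f^*p_i|=\tilde O(1/n)\ \text{ for all rows } f^*,\qquad\text{hence}\qquad\|p_i\|=\tilde O(1/n). \tag{4.8}$$

*4. The entries are small.* By (4.6), entry $j$ of $y_i$ is a combination of the martingale differences $e_j^T(f_hf_h^*-I)p_h$, $h\le i$, with deterministic coefficients in $[0,1]$. Multiply the $h$th difference by the indicator of $\mathcal E_h$. It remains a martingale difference, and it is $\tilde O(1/n)$ by (4.8). Lemma 1.1 gives, apart from another event of probability $4m^2d\,e^{-t^2/4}$,

$$\|y_i\|_\infty=\tilde O(n^{-1/2})\qquad\text{for all } i \text{ and } k. \tag{4.9}$$

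The case $i=d$ is the first claim in (4.3).

*5. The inner products.* Fix indices $k$ and $l$, and mark the quantities for $l$ with a prime. Set

$$\Psi_i\equiv y_i^*\Gamma_iy_i'+\nu\sum_{h\le i}\bar z_hz_h'.$$

Then $\Psi_0=0$, and $\Psi_d$ is entry $(k,l)$ of $Y^*WY+\theta Z^*Z$. With $\zeta\equiv y_{i-1}-\alpha_ie_k$ and $\zeta'\equiv y_{i-1}'-\alpha_ie_l$,

$$\Psi_i-\Psi_{i-1}=\zeta^*\Gamma_i\zeta'-y_{i-1}^*\Gamma_{i-1}y_{i-1}'+\Theta_i,$$

where

$$\Theta_i\equiv\bar z_i\,f_i^*\Gamma_i\zeta'+z_i'\,\zeta^*\Gamma_if_i+(f_i^*\Gamma_if_i+\nu)\,\bar z_iz_i'.$$

On $\mathcal E_i$ we have $\Theta_i=\tilde O(1/n)$.

Let $\mathbb E_i$ denote expectation over $f_i$. By (1.3) and (4.8), replacing $f_i^*\Gamma_if_i+\nu$ with $\tau_i$ changes $\mathbb E_i\Theta_i$ by $\tilde O(\|\Gamma_i\|_F/n^2)=\tilde O(n^{-3/2})$. Up to this error, $\mathbb E_i\Theta_i$ equals

$$p_i^*\Gamma_i\zeta'+\zeta^*\Gamma_ip_i'+\tau_ip_i^*p_i'
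=\tau_i\Big(p_i+\frac{\Gamma_i\zeta}{\tau_i}\Big)^*\Big(p_i'+\frac{\Gamma_i\zeta'}{\tau_i}\Big)-\frac{\zeta^*\Gamma_i^2\zeta'}{\tau_i}.$$

Since $p_i+\Gamma_i\zeta/\tau_i=\alpha_i(I-\Gamma_i/\tau_i)e_k$, the first term on the right is $\tau_i\alpha_i^2\delta_{kl}+\tilde O(n^{-2})$. The second term combines with $\zeta^*\Gamma_i\zeta'$ to give $\zeta^*\Gamma_{i-1}\zeta'$. By (4.9), this differs from $y_{i-1}^*\Gamma_{i-1}y_{i-1}'$ by $\tilde O(n^{-3/2})$. Summing over $i$ yields

$$\Psi_d=\frac{\delta_{kl}}\beta+\sum_{i=1}^d(\Theta_i-\mathbb E_i\Theta_i)+\tilde O(n^{-1/2}).$$

Insert the indicators of $\mathcal E_i$ and apply Lemma 1.1 as in step 4. The remaining sum is $\tilde O(n^{-1/2})$ for all $k$ and $l$.

The total failure probability is at most $12m^2d\,e^{-t^2/4}\le e^{-2t}$. ∎

The threshold $d_*$ arises in step 1. It is the number of rows at which the variance $1/\beta$ in (4.3) drops below one.

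## 5. The Effect of the Random Signs

We now fix $\Phi$, and let only the signs $D=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_m)$ be random. After an auxiliary bound (Section 5.1), we bound $\mathbb E\|\Omega Qx\|^2$ from below for vectors $x$ that may depend on the signs, as long as they are polynomials of low degree (Section 5.2).

### 5.1. Polynomials in the signs

A vector-valued function of the signs has a unique expansion

$$g=\sum_{J\subset\{1,\dots,m\}}g(J)\prod_{j\in J}\varepsilon_j.$$

It has degree at most $q$ if $g(J)=0$ for $|J|>q$. We write $g_j(J)$ for entry $j$ of the coefficient $g(J)$, and $J\pm j$ for adding or removing an index. Define

$$\langle g,h\rangle\equiv\mathbb E[g^*h]=\sum_Jg(J)^*h(J),\qquad
[g]_p\equiv\Big(\sum_J\|g(J)\|_p^2\Big)^{1/2},\quad p=1,2,\infty.$$

Thus $[g]_2^2=\mathbb E\|g\|^2$. For $g$ with values in $\mathbb C^m$, let $g^+$ be the part of $Dg$ that raises the degree,

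$$g_j^+(J)\equiv g_j(J-j)\ \text{ if } j\in J,\qquad g_j^+(J)\equiv0\ \text{ otherwise}.$$

**Lemma 5.1.** *Let $g$ have degree at most $q$, and let $B$ be a fixed matrix with $m$ columns. Then*

$$[Bg^+]_2^2\le\sum_J\sum_j\|Be_j\|^2|g_j(J)|^2+\Delta,$$

*where $\Delta\le q\,\|B^*B\|_F\,[g]_\infty^2$. If $\|B\|\le1$, then also $\Delta\le q\,[g]_2[g]_\infty$.*

*Proof.* With $H\equiv B^*B$,

$$[Bg^+]_2^2=\sum_J\sum_{j,k\in J}H_{jk}\,\overline{g_j(J-j)}\,g_k(J-k).$$

The terms with $j=k$ are bounded by the sum in the statement. The other terms are bounded by

$$\Delta\equiv\sum_K\ \sum_{j,k\notin K,\ j\ne k}|H_{jk}|\,|g_j(K+k)|\,|g_k(K+j)|.$$

For fixed $K$, the Cauchy–Schwarz inequality bounds the inner sum by $\|H\|_F\sum_{j\notin K}\|g(K+j)\|_\infty^2$. A set of size at most $q$ has at most $q$ representations $K+j$, which gives the first bound.

If $\|B\|\le1$, then the rows of $H$ have norm at most one. The Cauchy–Schwarz inequality now gives

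$$\Delta^2\le\Big(\sum_K\sum_{k\notin K}\|g(K+k)\|^2\Big)\Big(\sum_K\sum_{j\notin K}\|g(K+j)\|_\infty^2\sum_k|H_{jk}|^2\Big)\le q^2[g]_2^2[g]_\infty^2.\qquad∎$$

### 5.2. A lower bound in mean square

**Lemma 5.2.** *Assume (4.1), and fix $\Phi$ and $Z$ that satisfy (4.3). Every polynomial $x$ with values in $\mathbb C^n$ and degree less than $q\equiv\lfloor t^6\rfloor$ satisfies*

$$\mathbb E\|\Omega Qx\|^2\ge\Big(\sigma_*^2-\frac1{2t^2}\Big)\,\mathbb E\|x\|^2.$$

*Proof.* Normalize $[x]_2=1$, and set $v\equiv Qx$ and $s\equiv Dv$. Then $\Omega Qx=\Phi s$, the degree of $s$ is at most $q$, and $[s]_2=1$. Since $\varepsilon_j^2=1$,

$$s_j(J)=v_j(J+j)\quad\text{and}\quad v_j(J)=s_j(J+j)\qquad\text{for } j\notin J. \tag{5.1}$$

*1. Split $s$ into a sparse part and a flat part.* Let $N\equiv\lceil n^{1/10}\rceil\ge q$. Let $u(J)$ keep the entries of $s(J)$ with index in $J$, as well as the $N$ largest of the other entries, and be zero elsewhere. Set $g\equiv s-u$. Then

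$$[u]_2^2+[g]_2^2=1,\qquad[u]_1^2\le2N,\qquad[g]_\infty^2\le1/N.$$

*2. The flat part is bounded by the coherence.* Because $g_j(J)=0$ for $j\in J$, (5.1) implies

$$[g]_2^2=\langle g,s\rangle=\langle g^+,v\rangle=\langle Q^Tg^+,x\rangle\le[Q^Tg^+]_2.$$

The second bound of Lemma 5.1, with $B=Q^T$, gives $[g]_2^4\le\mu[g]_2^2+q/\sqrt N$. Hence $[g]_2^2\le\mu+(q/\sqrt N)^{1/2}$, and

$$[u]_2^2\ge1-\mu-\tilde O(n^{-1/40}). \tag{5.2}$$

*3. Apply the approximate inverse to the sparse part.* Set $h\equiv Yu$, so that $u=\Phi^*Zu-h$ and

$$[u]_2^2=\langle u,s\rangle=\langle Zu,\Phi s\rangle-\langle h,s\rangle. \tag{5.3}$$

Apply (4.3) to each coefficient $u(J)$, and use $[u]_1^2\le2N$. This gives

$$[h]_\infty=\tilde O(n^{-9/20}),\qquad
[W^{1/2}h]_2^2+\theta[Zu]_2^2\le\frac{[u]_2^2}\beta+\tilde O(n^{-2/5}). \tag{5.4}$$

*4. Bound $\langle h,s\rangle$ by the sparse part.* The terms $\overline{h_j(J)}s_j(J)$ with $j\in J$ contribute at most $\sqrt q\,[h]_\infty$ in modulus. By (5.1), the other terms sum to $\langle h^+,v\rangle$.

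Let $L\equiv\operatorname{diag}(\ell_j)$, and introduce the leave-one-out matrix

$$X\equiv(I-L)^{-1}(QQ^T-L).$$

It has zero diagonal and satisfies $Xv=v$. Its $j$th row has squared norm $(\ell_j-\ell_j^2)/(1-\ell_j)^2=w_j$. By (4.2), $\|X\|\le t^2$ and $\|XX^T\|_F\le\|X\|\|X\|_F=\tilde O(\sqrt n)$.

Thus $\langle h^+,v\rangle=\langle\rho,v\rangle$, where $\rho\equiv X^Th^+$. The first bound of Lemma 5.1 and (5.4) give

$$[\rho]_2^2\le[W^{1/2}h]_2^2+\tilde O(n^{-2/5}).$$

Split $\langle\rho,v\rangle=\sum_{J,k}\overline{\rho_k(J)}v_k(J)$ according to whether $k$ belongs to $J$.

If $k\notin J$, then $v_k(J)=s_k(J+k)=u_k(J+k)$. These terms contribute at most $[\rho]_2[u]_2$.

If $k\in J$, then the zero diagonal of $X$ gives $\rho_k(J)=\sum_{j\in J-k}X_{jk}h_j(J-j)$, a sum with at most $q$ nonzero terms. With $K=J-j$,

$$\sum_J\sum_{k\in J}|\rho_k(J)|^2\le q\sum_K\|h(K)\|_\infty^2\sum_{k\in K}\sum_{j\notin K}X_{jk}^2\le q^2\|X\|^2[h]_\infty^2.$$

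Since $[v]_2=1$, these terms contribute $\tilde O(n^{-9/20})$. Altogether,

$$|\langle h,s\rangle|\le[W^{1/2}h]_2\,[u]_2+\tilde O(n^{-1/5}). \tag{5.5}$$

*5. Combine the bounds.* Insert (5.5) into (5.3) and multiply by $2\beta$. The arithmetic-geometric mean inequality and (5.4) give

$$\begin{aligned}
2\beta[u]_2^2&\le2\beta[Zu]_2[\Phi s]_2+2\beta[W^{1/2}h]_2[u]_2+\tilde O(n^{-1/5})\\
&\le\beta^2\big(\theta[Zu]_2^2+[W^{1/2}h]_2^2\big)+\theta^{-1}[\Phi s]_2^2+[u]_2^2+\tilde O(n^{-1/5})\\
&\le(\beta+1)[u]_2^2+\theta^{-1}[\Phi s]_2^2+\tilde O(n^{-1/5}).
\end{aligned}$$

Rearrange, and use (5.2) and the bounds on $\beta$ from Lemma 4.1:

$$[\Phi s]_2^2\ge\theta(\beta-1)[u]_2^2-\tilde O(n^{-1/5})\ge\theta(\beta_*-1)(1-\mu)-\tilde O(n^{-1/40}).$$

The leading term is $\sigma_*^2$. For sufficiently small $a$, the error is at most $1/(2t^2)$. ∎

## 6. Proof of Theorem 3.1

Let $G\equiv(\Omega Q)^*(\Omega Q)$. We bound its largest eigenvalue (Section 6.1) and then convert Lemma 5.2 into a bound on its smallest eigenvalue (Section 6.2).

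### 6.1. The largest eigenvalue

**Lemma 6.1.** *Let $d\ge n$.*

1. *With probability at least $1-2me^{-n/32}$ over $D$, all rows of $\sqrt m\,FDQ$ have norm at most $3\sqrt n$.*
2. *For $z\ge e$, we have $\mathbb P[\|G\|\ge z]\le n(e/z)^{z/9}+2me^{-n/32}$.*
3. *With probability at least $1-e^{-2t}$ over $\Phi$,*

$$\mathbb P\big[\|G\|>2t\ \big|\ \Phi\big]\le2\exp(-n^{1/4}/16). \tag{6.1}$$

*Proof.* For a fixed row, $\|f^*DQ\|$ is a convex and $\sqrt2$-Lipschitz function of the signs. Its second moment is at most $2n$, so it is at most $2\sqrt n$ with probability at least $1/2$. Lemma 1.2 and a union bound give the first claim.

Conditional on such a $D$, the matrix $G$ has mean $I$ and is a sum of independent positive semidefinite matrices of norm at most $9n/d\le9$. Lemma 1.3 gives the second claim.

For $z=t$, the probability in the second claim is at most $e^{-3t}$. By Markov's inequality, outside an event of probability $2e^{-3t}$ over $\Phi$, the set $\mathcal A$ of signs with $\|\Phi DQ\|\le\sqrt t$ has probability at least $1/2$. By Lemma 1.1, outside an event of probability $4m^2e^{-t^2/4}$, we also have $\|\Phi^*\Phi-I\|_{\max}\le n^{-1/4}$.

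Fix such a $\Phi$. By Lemma 1.2, except with the probability in (6.1), we can write $\varepsilon=\varepsilon'+\xi$, where $\varepsilon'$ is in the convex hull of $\mathcal A$ and $\|\xi\|^2\le n^{1/4}$. Since $\|\xi\|_\infty\le2$,

$$\|\Phi\operatorname{diag}(\xi)\|^2\le\|\xi\|_\infty^2+\|\Phi^*\Phi-I\|_{\max}\|\xi\|^2\le5.$$

Hence $\|\Phi DQ\|\le\sqrt t+\sqrt5\le\sqrt{2t}$. ∎

The second claim, with $z=20\ln n/\ln\ln n$, proves (3.2).

### 6.2. The smallest eigenvalue

If $\sigma_*\le1/t$, then (3.1) is trivial. If $d>t^4n$, then the first claim of Lemma 6.1 and Lemma 1.3 give $\lambda_{\min}(G)\ge1-1/t$, except with probability $2me^{-n/32}+ne^{-t^2/18}\le e^{-t}$. This implies (3.1) because $\sigma_*\le1$. We may therefore assume (4.1).

Fix $\Phi$ for which (4.3) and (6.1) hold. Expectations and probabilities now refer to the signs. Set

$$\delta\equiv\frac1{2t^2},\qquad\lambda\equiv\sigma_*^2-\delta,\qquad\Lambda\equiv2t,\qquad r\equiv\lceil t^5\rceil.$$

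The entries of $G$ have degree at most two. Thus the columns of $(I-G/\Lambda)^r$ have degree at most $2r<q$. Apply Lemma 5.2 to each column and sum:

$$\mathbb E\operatorname{tr}\psi(G)\ge0,\qquad\text{where}\quad\psi(z)\equiv(z-\lambda)\Big(\frac{1-z/\Lambda}{1-\lambda/\Lambda}\Big)^{2r}. \tag{6.2}$$

All eigenvalues of $G$ lie in $[0,2m]$, because $\|\Phi\|_F^2\le2m$. On this interval,

$$\psi(z)\le\begin{cases}
-\delta(1+\delta/\Lambda)^{2r}&\text{if } z\le\lambda-\delta,\\
\Lambda&\text{if } z\le\Lambda,\\
(4m)^{2r+1}&\text{if } z>\Lambda.
\end{cases}$$

We have $(1+\delta/\Lambda)^{2r}\ge e^{t^2/4}$ and $(4m)^{2r+1}\le e^{t^7}$. Therefore (6.1) and (6.2) imply

$$\delta e^{t^2/4}\;\mathbb P[\lambda_{\min}(G)\le\lambda-\delta]\le n\Lambda+2n\exp\big(t^7-n^{1/4}/16\big)\le n\Lambda+1.$$

So the probability on the left is at most $e^{-2t}$.

Adding the two exceptional events for $\Phi$, we conclude that with probability at least $1-3e^{-2t}\ge1-e^{-t}$,

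$$\lambda_{\min}(G)>\sigma_*^2-t^{-2}\ge(\sigma_*-1/t)^2.$$

This proves (3.1). ∎

## 7. Preconditioning in Mixed Precision

Leverage scores are usually not known in advance, but they can be halved without being computed. The stacked matrix

$$\tilde A\equiv\frac1{\sqrt2}\begin{bmatrix}A\\A\end{bmatrix}$$

satisfies $\tilde A^T\tilde A=A^TA$, and its coherence is at most $1/2$. A preconditioner for $\tilde A$ is therefore equally effective for $A$.

In the corollary below, the perturbation $E$ represents the errors from computing the sketch and its QR factorization in lower precision. It may depend on the sketch.

**Corollary 7.1.** *Let $A\in\mathbb R^{m\times n}$ be any matrix of rank $n$, with $n$ sufficiently large and $2m\le\exp(n^a)$. Let $\Omega$ be the sketch (1.1) with an admissible transform of length $2m$ and $d=3n$ rows. With probability at least $1-2/n$, the following holds for every $E$ such that*

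$$\epsilon_s\,\kappa(A)\le\frac1{20},\qquad\text{where}\quad\epsilon_s\equiv\frac{\|E\|}{\|A\|}.$$

*If $\Omega\tilde A+E=\hat Q\hat R$ is a thin QR factorization, then $\hat R$ is nonsingular and*

$$\|A\hat R^{-1}\|\le\frac4{1-4\epsilon_s\kappa(A)}\le5,\qquad\kappa(A\hat R^{-1})\le23\sqrt{\frac{\ln n}{\ln\ln n}}.$$

*If $A$ has coherence at most $1/2$, the same holds without stacking.*

*Proof.* Write $\tilde A=\tilde QR$, where $A=QR$. The threshold of $\tilde A$ is at most $c_*(1/2)\,n=2n\ln2$. Hence

$$\sigma_*\ge\frac{\sqrt{4-2\ln2}-1}{\sqrt6}>0.2517.$$

Theorem 3.1 gives $\sigma_{\min}(\Omega\tilde Q)\ge1/4$ and $\|\Omega\tilde Q\|^2\le20\ln n/\ln\ln n$ with the stated probability.

The singular values of $\hat RR^{-1}$ are those of $\Omega\tilde Q+ER^{-1}$. They differ from those of $\Omega\tilde Q$ by at most $\|ER^{-1}\|\le\epsilon_s\kappa(A)$. Their reciprocals are the singular values of $A\hat R^{-1}=Q(\hat RR^{-1})^{-1}$. ∎

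Corollary 7.1 supplies the effective preconditioner on which the analysis in [10] relies, up to the slowly growing factor that Theorem 3.3 shows to be unavoidable at coherence $1/2$. It does so with the $3n$ rows used in practice, and under the same kind of condition on the lower precision.
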